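\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ls}{\ell^\star}
\newcommand{\loss}[1]{\mathcal{L}_{\mathrm{#1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{The Critical Number of Looks:\\ Self-Supervised Learning with Correlated Speckle}
\end{center}

\begin{abstract}
Generalized Recorrupted-to-Recorrupted (GR2R) trains a despeckler without clean data when the speckle is independent across pixels. In a coherent imaging system, however, speckle passes through the forward operator and becomes correlated. We determine when self-supervised learning can match supervised learning in this setting, assuming fully developed speckle, independent looks, bounded scenes and a known operator. Every operator has a critical number of looks $\ls$: the number of matrix--vector products that determine the covariance of its measurements. With at least $\ls$ looks per scene, the distribution of the back-projected intensity images determines the minimum mean squared error (MMSE) estimator, and for complex data a new recorruption loss has this estimator as its population optimum. With fewer looks, there are two priors with the same noisy distribution and different MMSE estimators. A band-limited system that keeps more than half of the grid frequencies has $\ls=1$, whereas a finely sampled rectangular or circular aperture in the plane has $\ls=2$. For periodic operators of finite range that are well conditioned and resolve each pixel locally, we prove a transition that is uniform in the image size. If the local undersampling ratio is below $2$, then $N$ single-look complex images suffice to compete with any finite class of estimators at the rate $N^{-1/2}$ per pixel, up to logarithms. If it is above $2$, every method has a constant excess error per pixel on some prior, however large $N$ is.
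\end{abstract}

\section{Introduction}

Synthetic aperture radar (SAR), ultrasound and optical coherence tomography are all degraded by speckle. Speckle-free references are rarely available, so these modalities are a main motivation for training restoration networks on noisy data alone. The basic question of the area is when such training can reach the estimator that supervised learning would find~\cite{monograph}.

Most existing methods split the data into an input and a target that are independent given the scene. Some use two acquisitions~\cite{n2n,sar2sar}. Others hide a pixel~\cite{s2v}, or separate the real and imaginary parts of a complex image~\cite{merlin}. In each case the network is trained on only part of the measurement. The GR2R framework of Monroy, Bacca and Tachella~\cite{gr2r} makes the withheld part arbitrarily small for Gamma noise with any number of looks $\ell$. It therefore approaches the supervised estimator even with a single look.

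This conclusion relies on the speckle being independent across pixels. A real instrument filters the scattered field before its intensity is formed. Each pixel is still Gamma distributed, but the pixels are dependent, and the splitting no longer applies. One may ask whether a better loss would remove the problem, or whether the information is missing from the data.

We show that either can happen, and that a single integer $\ls$ attached to the operator decides which. Our results assume a known operator, bounded scenes and independent looks of fully developed speckle.
\begin{enumerate}
\item The noisy distribution determines the MMSE estimator for every prior if and only if $\ell\ge\ls$. The threshold is the same for complex data and for back-projected intensities, and invariance of the prior to shifts that preserve the system does not lower it (Theorem~\ref{thm:threshold}).
\item For complex data, we give a recorruption loss that is unbiased for the risk of the test-time averaged estimator at the original noise level. Its population optimum is the MMSE estimator whenever $\ell\ge\ls$ (Theorem~\ref{thm:loss}). For nonsingular covariances, a second loss gives a finite-sample guarantee (Theorem~\ref{thm:finite}).
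\item We compute $\ls$ for standard systems (Table~\ref{tab:looks}). In particular, one look does not suffice for a finely sampled two-dimensional aperture, and two looks suffice if the aperture is convex and centrally symmetric.
\item For periodic operators of finite range satisfying two regularity conditions, both the rate and the impossibility hold with constants independent of the image size, apart from a borderline case. For one complex look, the transition occurs at a local undersampling ratio of $2$ (Theorem~\ref{thm:large}).
\end{enumerate}

\section{Related Work}

\paragraph{Recorruption and Unbiased Losses.}
R2R~\cite{r2r} adds and subtracts synthetic Gaussian noise to obtain an independent pair. For independent Gamma pixels, GR2R~\cite{gr2r} and data thinning~\cite{thinning} use
\[
y_1=\frac{y\circ(1-\omega)}{1-\alpha},\qquad y_2=\frac{y\circ\omega}{\alpha},\qquad \omega_j\sim\mathrm{Beta}\big(\ell\alpha,\ell(1-\alpha)\big).
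\]
Regressing $y_2$ on $y_1$ then gives the MMSE estimator for the input $y_1$. Raphan and Simoncelli~\cite{raphan} express the MMSE estimator through the noisy distribution for a range of observation models, and the recorruption can also be learned~\cite{l2r}. To our knowledge, none of these works decides whether an exact loss exists for correlated speckle.

\paragraph{Despeckling Without Clean Data.}
MERLIN~\cite{merlin} is the closest method. When the system response is real, the real and imaginary parts of a look are independent even if the speckle is correlated, so one part can supervise the other. The trained network sees half of a look. Recent work uses the coherent forward model with registered pairs of frames~\cite{sonar}, or fits its likelihood to a given scene~\cite{ziemann}. Chen et al.~\cite{multilook} bound the error of recovering one scene from several looks under a prescribed image model. Here the prior is unknown, and the goal is the optimal estimator given the whole measurement.

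\paragraph{Incomplete Operators.}
With additive noise, one operator gives no information about its nullspace. The usual remedies are several operators~\cite{moi} or an invariance of the prior~\cite{ei}, and GR2R adopts the latter. Speckle behaves differently. It can reveal the nullspace without either remedy (Proposition~\ref{prop:half}), while below $\ls$ looks invariance to the symmetries of the system does not help.

\paragraph{Gaussian Mixtures and Matrix Probing.}
Letac and Massam~\cite{letac} show that one Gaussian vector does not identify the law of an unstructured random covariance. Our identification argument follows the sharp Cram\'er--Wold theorem~\cite{cw}, in which an algebraic hypersurface is the only obstruction. What we add to it is the reduction from intensities to complex data and the passage from the prior to the estimator. Recovery of structured matrices from products with vectors is studied in~\cite{halikias}. For one look, the rank we need is the amoeba dimension of a linear space, computed by Draisma et al.~\cite{amoeba}. Other borrowed tools are credited where they are used.

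\section{Learning with Correlated Speckle}

We first describe the model. We then give i) the threshold for identifying the MMSE estimator and ii) two losses that apply as soon as the threshold is met.

\subsection{Observation Model}

Let $A\in\C^{m\times n}$ have nonzero columns $a_1,\dots,a_n$. For $u\in\R^n$, set
\[
\Sigma(u)=A\diag(u)A^*.
\]
The scene $x$ is drawn from an unknown prior $\pi$ on a compact set $\X\subset\R^n$. We assume that $\X$ has nonempty interior and that $\Sigma(x)\succeq0$ on $\X$. The main example is a box of nonnegative reflectivities. The complex data $Z=[z_1,\dots,z_\ell]$ and the back-projected intensity image $y$ are
\begin{equation}\label{eq:model}
z_1,\dots,z_\ell\mid x\ \overset{\text{iid}}{\sim}\ \mathcal{CN}\big(0,\Sigma(x)\big),
\qquad
y=\frac1\ell\sum_{k=1}^{\ell}|A^*z_k|^2,
\end{equation}
where the modulus is taken entrywise. For $x\ge0$, the field $A^*z_k$ is white speckle of variance $x$ filtered by $A^*A$. The intensity model thus covers every nonnegative transfer function.

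Each $y_j$ is Gamma distributed with $\ell$ looks. The clean image is
\[
\bar x=\E\{y\mid x\}=Gx,\qquad G_{ij}=|a_i^*a_j|^2 .
\]
For $A=I$ this is the Gamma model of~\cite{gr2r}. Since $u^\top Gu=\|\Sigma(u)\|_F^2$, the maps $G$ and $\Sigma$ have the same kernel. Let $\Pi$ be the orthogonal projector onto $V=\range G$. The data depend on $x$ only through $\Pi x$, or equivalently through $\bar x$. When $G$ is invertible, the MMSE estimators of $x$ and $\bar x$ determine each other.

The risk of an estimator $f$ is $\mathcal R_\pi(f)=\frac1n\E\|f-\bar x\|_2^2$. Its excess risk $\mathcal E_\pi(f)$ is measured against the MMSE estimator with the same input, $\E\{\bar x\mid y\}$ or $\E\{\bar x\mid Z\}$. We regard complex matrices as real vectors, with inner product $\langle U,U'\rangle=\re\tr U^*U'$.

\subsection{The Critical Number of Looks}

Call a matrix $\Xi\in\C^{m\times\ell}$ \emph{separating} if, for all $u\in\R^n$,
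\[
\Sigma(u)\,\Xi=0\quad\Longrightarrow\quad\Sigma(u)=0 .
\]
The \emph{critical number of looks} $\ls=\ls(A)$ is the smallest number of columns of a separating matrix. Being separating is the nonvanishing of a polynomial. Hence almost every $\Xi$ is separating when $\ell\ge\ls$, and this condition can be tested by one rank computation with a random $\Xi$.

\begin{theorem}\label{thm:threshold}
Consider model~\eqref{eq:model} with priors on $\X$.
\begin{enumerate}
\item[(a)] For every $\ell$, the law of $y$ determines the law of $Z$.
\item[(b)] If $\ell\ge\ls$, the law of $y$ determines the law of $\bar x$, and hence both $\E\{\bar x\mid y\}$ and $\E\{\bar x\mid Z\}$.
\item[(c)] Let $\ell<\ls$, and let $\pi_0$ be any prior with a density bounded away from zero on some ball. Then $\pi_0=(\pi_++\pi_-)/2$ for two priors that give the same law of $Z$ but different MMSE estimators, for either input. Consequently there is $c>0$ such that every estimator $f$ satisfies
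\begin{equation}\label{eq:gap}
\mathcal E_{\pi_+}(f)+\mathcal E_{\pi_-}(f)\ge c .
\end{equation}
If $\pi_0$ is invariant under a group of pixel permutations commuting with $A^*A$, then $\pi_\pm$ can be chosen invariant as well.
\end{enumerate}
\end{theorem}

All proofs are collected in Appendix~\ref{app:proofs}. In part (c), a noisy training set has the same law under both priors. Inequality~\eqref{eq:gap} therefore applies to every self-supervised method and every sample size. Part (a) shows that recording phases and individual looks adds nothing to what can be identified, even though $y$ is in general not a sufficient statistic for a single scene.

\subsection{A Recorruption Loss}

Fix $\tau>0$, and let $W,W'\in\C^{n\times\ell}$ have independent $\mathcal{CN}(0,1)$ entries. We recorrupt the data by adding the speckle of a uniform scene,
\[
Z_1=Z+\tau AW .
\]
The R2R partner of $Z_1$ would be $Z-\tau^{-1}A\diag(x)W$. It cannot be computed, but it is affine in $x$, and this is enough to remove $x$ from the cross term of the supervised loss.

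Let $g:\C^{m\times\ell}\to\C^{m\times\ell}$ be any measurable map of polynomial growth, such as a neural network. Writing $w_k$ and $g_k$ for the columns of $W$ and $g$, define
\[
F_g(Z,W)=\frac1\tau\re\sum_{k=1}^{\ell}\overline{w_k}\circ A^*g_k(Z+\tau AW),
\qquad
f_g(Z)=\E_W F_g(Z,W).
\]
The estimator is $f_g$, and the speckle R2R loss is
\begin{equation}\label{eq:sr2r}
\loss{SR2R}(Z;g)=\E_{W,W'}\Big\{F_g(Z,W)^\top F_g(Z,W')-2\big\langle Z,\,g(Z+\tau AW)\big\rangle\Big\}.
\end{equation}

\begin{theorem}\label{thm:loss}
For every $A$, $\ell$, $\tau$, $g$ and $x\in\X$,
\[
\E_{Z|x}\,\loss{SR2R}(Z;g)=\E_{Z|x}\|f_g(Z)-x\|_2^2-\|x\|_2^2 .
\]
If $\ell\ge\ls$, then for every prior and every sequence $g^{(t)}$ approaching the infimum of $\E\,\loss{SR2R}$ over all such maps,
\[
f_{g^{(t)}}\to\E\{\Pi x\mid Z\}\quad\text{and}\quad Gf_{g^{(t)}}\to\E\{\bar x\mid Z\}\quad\text{in mean square}.
\]
\end{theorem}

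By Theorem~\ref{thm:threshold}, no loss can have the second property for every prior when $\ell<\ls$. A stochastic evaluation of~\eqref{eq:sr2r} takes two network passes and no divergence. At test time, $f_g$ is approximated by averaging $F_g$ over $J$ draws of $W$, which adds a variance of order $1/J$. Because the loss measures the risk of the averaged estimator itself, no limit $\tau\to0$ is needed.

\subsection{Finite Training Sets}

For a finite-sample guarantee we use a bounded loss that accepts an arbitrary estimator $f$. For each pixel $j$, it recorrupts a window $I_j$ of rows of $Z$ and weights the result by a signed kernel:
\begin{equation}\label{eq:win}
\loss{WIN}(Z;f)=\|f(Z)\|_2^2-2\sum_{j=1}^n\int K_j(Z_{I_j},\alpha')\,f_j(\alpha',Z_{I_j^c})\,d\alpha' .
\end{equation}
The kernels are given in~\eqref{eq:kernel}. They depend on the sample size but not on the prior. Let $x_{\max}$ be the largest entry of $\bar x$ over $\X$.

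\begin{theorem}\label{thm:finite}
Suppose that $\ell\ge\ls$ and that $\Sigma(x)\succ0$ on $\X$. Let $\mathcal F$ be any finite class of measurable maps from $\C^{m\times\ell}$ to $[0,x_{\max}]^n$. Let $\hat f\in\mathcal F$ minimize the average of $\loss{WIN}$ over $N\ge3$ independent copies of $Z$. Then, for every prior,
\begin{equation}\label{eq:oracle}
\E\,\mathcal R_\pi(\hat f)\le\min_{f\in\mathcal F}\mathcal R_\pi(f)+C(\log N)^C\sqrt{\frac{\log(2|\mathcal F|)}{N}},
\end{equation}
where $C$ depends only on $A$, $\ell$ and $\X$.
\end{theorem}

Here each window is the whole measurement, and $C$ may grow with the image size. Section~\ref{sec:large} gives conditions under which windows of bounded size suffice.

\section{Imaging Systems and Results}

We now evaluate $\ls$ for several families of operators. Table~\ref{tab:looks} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c}
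\toprule
\textbf{System} & \textbf{Condition} & $\ls$\\
\midrule
White speckle & $A=I$ & $1$\\
Band-limited, any shape & $m>n/2$ & $1$\\
Interval aperture & finely sampled & $1$\\
Convex symmetric planar aperture & finely sampled & $2$\\
Box or cylinder in three dimensions & large, centred, finely sampled & $4$\\
Generic operator & $n\le m^2$ & $\lceil m-\sqrt{m^2-n}\,\rceil$\\
\bottomrule
\end{tabular}
\caption{\textbf{Critical numbers of looks.} The noisy distribution determines the MMSE estimator for every prior exactly when $\ell\ge\ls$.}
\label{tab:looks}
\end{table}

\subsection{Generic Operators}

\begin{proposition}\label{prop:generic}
Let $n\le m^2$. For almost every $A\in\C^{m\times n}$, the matrix $G$ is invertible and $\ls$ is the smallest $\ell$ with $n\le\ell(2m-\ell)$.
\end{proposition}

When $n=m^2$ the covariance is unstructured, as for one pixel of a polarimetric image with $m$ channels, and $\ls=m$. The gap can then be large, as the complex version of an example in~\cite{letac} shows. Take $\ell=1$, $m\ge2$ and $\X=\{x:0\preceq\Sigma(x)\preceq I\}$. Under $\pi_+$, let $\Sigma=vv^*$ with $v$ uniform on the unit sphere. Under $\pi_-$, let $\Sigma=\beta I$ with $\beta\sim\mathrm{Beta}(1,m-1)$. In both cases $z$ is isotropic and $\|z\|^2$ is standard exponential. The MMSE estimators of $\Sigma$ are $zz^*/\|z\|^2$ and a multiple of $I$, whose squared Frobenius distance is at least $1-1/m$.

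\subsection{Single-Look Systems}

Write $A_S$ for the columns of $A$ in a set $S$ of pixels. Draisma et al.~\cite[Theorem 1.3.1]{amoeba} prove that the image of $z\mapsto\log|A^*z|$ has dimension $\min\sum_i(2\rank A_{S_i}-1)$, where the minimum runs over partitions $\{S_i\}$ of the pixels. This dimension is the generic rank of the differential of $z\mapsto|A^*z|^2$, whose adjoint is $u\mapsto2\Sigma(u)z$. It equals $n$ exactly when no set $S$ has $2\rank A_S-1<|S|$. Therefore
\begin{equation}\label{eq:laman}
G\text{ is invertible and }\ls=1
\quad\Longleftrightarrow\quad
|S|<2\rank A_S\ \text{ for all nonempty }S .
\end{equation}

A \emph{band-limited} system on the grid $(\mathbb Z/M\mathbb Z)^d$ is $A=\diag(h)F_\Omega$. Here $F_\Omega$ consists of the rows of the unitary Fourier matrix indexed by an aperture $\Omega$ of $m$ frequencies, and $h$ has no zero entry.

\begin{proposition}\label{prop:half}
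For a band-limited system, $G$ is invertible and $\ls=1$ if and only if $m>n/2$.
\end{proposition}

A low-pass filter may thus discard almost half of the spectrum, and single-look intensity images still determine the law of the entire scene.

\subsection{Finely Sampled Apertures}

Now regard $\Omega$ as a subset of $\mathbb Z^d$. We call the system \emph{finely sampled} if distinct elements of $\Omega-\Omega$ remain distinct modulo $M$. This says that the intensity image is not aliased, and it is the natural model for a scene with detail finer than the resolution. A \emph{convex symmetric planar} aperture is a non-collinear, centrally symmetric subset of $\mathbb Z^2$ that contains every lattice point of its convex hull.

\begin{proposition}\label{prop:aperture}
Consider a finely sampled band-limited system.
\begin{enumerate}
\item[(a)] $\ls=1$ if and only if $\Omega$ is an arithmetic progression.
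\item[(b)] If $\Omega\subset\mathbb Z^d$ is a product of intervals and convex symmetric planar apertures, then $\ls\le2^{d-1}$. In particular, $\ls=2$ for every convex symmetric planar aperture.
\item[(c)] If $\Omega=tK\cap\mathbb Z^d$ for a convex body $K$, then $\ls\ge2^{d-1}$ for all large $t$. The inequality is strict if $K$ has no centre of symmetry.
\end{enumerate}
\end{proposition}

For a finely sampled planar aperture, no modification of GR2R or MERLIN can therefore reach the single-look MMSE estimator for all priors. For a rectangle or a disc observed with two looks, the population optimum of~\eqref{eq:sr2r} is the two-look MMSE estimator.

\section{Extension to Large Images}\label{sec:large}

The constants in~\eqref{eq:gap} and~\eqref{eq:oracle} depend on $A$, so the distinction between the two regimes could fade as the image grows. We show that it persists for operators of finite range.

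Place the pixels and the rows of $A$ in $\R^d$, with finitely many of each per unit cell. Suppose that the locations and the entries $A_{ij}$ are invariant under joint shifts by $\mathbb Z^d$. Suppose also that $A_{ij}=0$ when row $i$ and pixel $j$ are more than $w>0$ apart. An image of side $M$ is obtained by wrapping this system on a torus. We take $\X=[x_-,x_+]^n$ with $0<x_-<x_+$ and assume the following.
\begin{enumerate}
\item[(A1)] \emph{Conditioning.} The smallest eigenvalue of $AA^*$ is bounded away from zero, uniformly in $M$.
\item[(A2)] \emph{Local resolution.} In the unwrapped system, $u_j=0$ whenever all rows of $\Sigma(u)$ within distance $w$ of pixel $j$ vanish.
\end{enumerate}
One may enlarge $w$ to meet (A2). With $S$ ranging over finite nonempty sets of pixels of the unwrapped system, define
\[
\ls_\infty=\sup_S\ls(A_S),\qquad \kappa=\sup_S\frac{|S|}{\rank A_S}.
\]
We call $\kappa$ the \emph{local undersampling ratio}. Taking large boxes for $S$ shows that $\kappa\ge n/m$.

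\begin{theorem}\label{thm:large}
Assume (A1) and (A2), and let $M$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $\ell>\ls_\infty$, or if $\ell=1$ and $\kappa<2$, then~\eqref{eq:oracle} holds with windows of bounded size and with $C$ independent of $M$.
\item[(b)] If $\ell<\ls_\infty$, and in particular if $\ell=1$ and $\kappa>2$, there are two priors with the same law of $Z$ such that~\eqref{eq:gap} holds for all estimators with input $Z$, with $c>0$ independent of $M$.
\end{enumerate}
\end{theorem}

Part (a) assumes no locality or smoothness of the prior or of the estimators in $\mathcal F$.

For example, a stably invertible convolution with a finite kernel has $\kappa=1$. It satisfies (A2), because its two lexicographically extreme taps give an entry of $\Sigma(u)$ proportional to $u_j$. On the other side, consider bilinear downsampling by two in the plane. Its columns are tensor products of the vectors $e_i$ and $(e_i+e_{i+1})/2$, so $AA^*\succeq I$. Along each axis, the off-diagonal entries of $\Sigma(u)$ give the intermediate pixels and the diagonal then gives the others, so (A2) holds. Here $\kappa\ge4$, and part (b) applies to single-look data.

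\section{Conclusions}

For fully developed speckle and a known operator, noisy data determine the supervised estimator for every prior on a bounded set of scenes exactly when the number of looks reaches $\ls$. From that point on, a recorruption loss on complex data has this estimator as its population optimum. For regular operators of finite range, the transition persists at all large image sizes.

Several limits should be kept in mind. The lower bounds are worst-case statements, and a restricted family of priors may need fewer looks. For band-limited apertures we have not shown that the constants are uniform in the image size. The finite-sample bounds use complex training data, and we do not claim that their rate is optimal. Theorem~\ref{thm:large} leaves open the case $\ell=\ls_\infty$, except when $\kappa<2$. Finally, we have not tested the losses numerically.

\appendix

\section{Proofs}\label{app:proofs}

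\subsection*{Proof of Theorem 1}

For $\Xi=[\xi_1,\dots,\xi_\ell]$, put $q(\Xi)=\sum_k|A^*\xi_k|^2$, and let $Y$ be the image of $q$. Then
\begin{equation}\label{eq:q}
u^\top q(\Xi)=\langle\Xi,\Sigma(u)\Xi\rangle,
\qquad
\E_{Z|x}\,e^{2\langle\Xi,Z\rangle}=e^{x^\top q(\Xi)} .
\end{equation}
The first identity shows that $Y$ spans $V$ and that the adjoint of $dq(\Xi)$ is $u\mapsto2\Sigma(u)\Xi$. Thus $dq(\Xi)$ maps onto $V$ exactly when $\Xi$ is separating. For a finite signed measure $\nu$ on $\X$, let $L_\nu(s)=\int e^{s^\top x}d\nu(x)$.

\begin{lemma}\label{lem:intensity}
The following are equivalent: (i) the $\nu$-mixture of the laws of $y\mid x$ is zero; (ii) the $\nu$-mixture of the laws of $Z\mid x$ is zero; (iii) $L_\nu$ vanishes on $Y$.
\end{lemma}

\begin{proof}
By~\eqref{eq:q}, $L_\nu\circ q$ is the moment generating function of the mixture in (ii), which has all exponential moments. So (ii) and (iii) are equivalent. Also (ii) implies (i), since $y$ is a function of $Z$.

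Assume (i). Stack the columns of $Z$ into a vector $z$, with covariance $\tilde\Sigma(x)=I_\ell\otimes\Sigma(x)$. Let $P_k$ be the orthogonal projector onto symmetric $k$-tensors, which commutes with $\tilde\Sigma(x)^{\otimes k}$. Wick's formula gives $\E_{Z|x}(zz^*)^{\otimes k}=k!\,P_k\tilde\Sigma(x)^{\otimes k}$. Define the Hermitian matrix
\[
\Theta_k=\int P_k\tilde\Sigma(x)^{\otimes k}\,d\nu(x).
\]
Since $\ell\,s^\top y=z^*\tilde\Sigma(s)z$, for every $s\in\R^n$ we have
\[
0=\int\E_{y|x}(\ell\,s^\top y)^k\,d\nu(x)=k!\,\tr\big(\tilde\Sigma(s)^{\otimes k}\Theta_k\big).
\]
Now integrate over $s$ against the same measure $\nu$. As $\Theta_k=P_k\Theta_k$, this gives $\tr\Theta_k^2=0$, so $\Theta_k=0$. If $\xi$ stacks the columns of $\Xi$, then
\[
\int\big(x^\top q(\Xi)\big)^k\,d\nu(x)=(\xi^{\otimes k})^*\Theta_k\,\xi^{\otimes k}=0\qquad\text{for all }k\ge0 .
\]
Summing the exponential series gives (iii).
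\end{proof}

\paragraph{Parts (a) and (b).}
Let $\nu$ be the difference of two priors with the same law of $y$. Lemma~\ref{lem:intensity} gives (a) and shows that $L_\nu$ vanishes on $Y$. If $\ell\ge\ls$, then $q$ is a submersion onto $V$ at some point, so $Y$ contains an open subset of $V$. By analyticity, $L_\nu$ vanishes on $V$. The two priors therefore give the same law of $\Pi x$, and hence the same joint law of $(\bar x,Z)$.

\paragraph{Part (c).}
If $\ell<\ls$, then $dq$ has rank less than $\dim V$ everywhere. By the Jacobian criterion for algebraic dependence, some nonzero real polynomial on $V$ vanishes on $Y$. Choose such a polynomial $Q$ of least degree, and extend it to $\R^n$ by composing with $\Pi$. Then $\nabla Q$ takes values in $V$. Since $Q$ is not constant, minimality implies that $\nabla Q$ does not vanish identically on $Y$.

Let $\Gamma$ be the permutation group in the statement, or the trivial group if none is given. It preserves $\range A^*$, hence also $Y$ and $V$. Let $\Gamma_0$ be the subgroup that acts trivially on $V$. The polynomial maps $\nabla Q\circ q$ and $\gamma q-q$, for $\gamma\notin\Gamma_0$, are not identically zero. So there is $s_0\in Y$ with $\nabla Q(s_0)\ne0$ and $\gamma s_0\ne s_0$ for all $\gamma\notin\Gamma_0$. Choose a polynomial $R$ with $R(s_0)=1$ and $R(\gamma s_0)=0$ for these $\gamma$, and set
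\[
\tilde Q(s)=\sum_{\gamma\in\Gamma}R(\gamma s)\,Q(\gamma s).
\]
This polynomial is invariant and vanishes on $Y$. Moreover, $\nabla\tilde Q(s_0)=|\Gamma_0|\nabla Q(s_0)$ is a nonzero vector of $V$.

Take a nonzero, smooth, invariant function $\varphi\ge0$ with compact support in the union of the images of the given ball. Define $d\nu=\tilde Q(-\nabla)\varphi\,dx$. Integration by parts gives
\[
L_\nu(s)=\tilde Q(s)\int e^{s^\top x}\varphi(x)\,dx .
\]
Thus $L_\nu$ vanishes on $Y$, and $\nu$ has total mass zero because $0\in Y$. For small $\epsilon>0$, the measures $\pi_\pm=\pi_0\pm\epsilon\nu$ are invariant priors. They give the same law of $Z$ by Lemma~\ref{lem:intensity}.

Since $G$ is injective on $V$, there is a pixel $j$ with
\begin{equation}\label{eq:witness}
\int\bar x_j\,e^{s_0^\top x}\,d\nu(x)=\big[G\nabla L_\nu(s_0)\big]_j\ne0 .
\end{equation}
Apply Lemma~\ref{lem:intensity} to the signed measure $\bar x_j\,d\nu$. Its mixture of the laws of $y\mid x$ is not zero. With respect to the common law of $y$, this mixture has density
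\[
\frac{1}{2\epsilon}\big(\E_{\pi_+}\{\bar x_j\mid y\}-\E_{\pi_-}\{\bar x_j\mid y\}\big).
\]
So the MMSE estimators with input $y$ differ. By the tower property, those with input $Z$ differ too. Denoting either pair by $f_\pm$, we obtain
\begin{equation}\label{eq:twopoint}
\mathcal E_{\pi_+}(f)+\mathcal E_{\pi_-}(f)=\frac1n\E\big\{\|f-f_+\|_2^2+\|f-f_-\|_2^2\big\}\ge\frac1{2n}\E\|f_+-f_-\|_2^2>0 .
\end{equation}
\qed

\subsection*{Proof of Theorem 2}

For every $u\in\R^n$,
\begin{equation}\label{eq:pair}
u^\top F_g(Z,W)=\tau^{-1}\big\langle A\diag(u)W,\ g(Z+\tau AW)\big\rangle .
\end{equation}
Fix $x$ and put $Z_2=Z-\tau^{-1}A\diag(x)W$. The pair $(Z_1,Z_2)$ is jointly circular Gaussian. The cross-covariance of corresponding columns is $\Sigma(x)-\Sigma(x)=0$, so $Z_2$ is independent of $Z_1$. Hence $\E\langle Z_2,g(Z_1)\rangle=0$, which by~\eqref{eq:pair} reads
\[
\E\langle Z,g(Z_1)\rangle=\E\,x^\top f_g(Z).
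\]
The first term of~\eqref{eq:sr2r} equals $\|f_g(Z)\|_2^2$, because $W$ and $W'$ are independent. This proves the identity.

If $\Sigma(u)=0$, then $A\diag(u)W$ is independent of $AW$, and~\eqref{eq:pair} gives $u^\top f_g=0$. Thus $f_g$ takes values in $V$, and
\[
\E\,\loss{SR2R}(Z;g)=\E\big\|f_g(Z)-\E\{\Pi x\mid Z\}\big\|_2^2+\mathrm{const}.
\]
It remains to show that, for $\ell\ge\ls$, the linear space of all $f_g$ is dense among the square-integrable $V$-valued functions of $Z$.

Take $g(Z)=U\cos(2\langle\Xi,Z\rangle+\theta)$, with $U,\Xi\in\C^{m\times\ell}$ and $\theta\in\R$. The real Gaussian variables $\tau^{-1}\langle A\diag(u)W,U\rangle$ and $2\tau\langle\Xi,AW\rangle$ have covariance $\langle U,\Sigma(u)\Xi\rangle$. The second has variance $2\tau^2\|A^*\Xi\|_F^2$. Gaussian integration by parts gives
\[
u^\top f_g(Z)=-\langle U,\Sigma(u)\Xi\rangle\,e^{-\tau^2\|A^*\Xi\|_F^2}\,\sin\big(2\langle\Xi,Z\rangle+\theta\big).
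\]
If $\Xi$ is separating, then $u\mapsto\Sigma(u)\Xi$ is injective on $V$, so its adjoint maps onto $V$. Varying $U$ therefore produces every function $v\sin(2\langle\Xi,Z\rangle+\theta)$ with $v\in V$.

Let $\phi(Z)$ be square integrable, $V$-valued and orthogonal to all these functions. Then $\E\{\phi(Z)e^{2i\langle\Xi,Z\rangle}\}=0$ for a dense set of $\Xi$, and by continuity for all $\Xi$. Hence $\phi=0$ almost surely. Finally, $G\Pi=G$ gives the second limit. \qed

\subsection*{Proof of Theorem 3}

We construct the kernels in a form that also serves Theorem~\ref{thm:large}. Let $I_0\subset I$ be sets of rows such that $(\Sigma(u)\Xi)_{I_0}$ depends on $\Xi$ only through $\Xi_I$. Suppose that, for almost every $\Xi$ and all $u$,
\begin{equation}\label{eq:local}
(\Sigma(u)\Xi)_{I_0}=0\quad\Longrightarrow\quad(Gu)_j=0 .
\end{equation}
Write $Z=(\alpha,\beta)$ in real coordinates, where $\alpha\in\R^k$ represents $Z_I$ and $k=2\ell|I|$. Let $p_x(\alpha,\beta)$ be the density of $Z$ given $x$.

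\begin{lemma}\label{lem:kernel}
Assume~\eqref{eq:local}, and suppose that the eigenvalues of $\Sigma(x)$ lie in $[\lambda,\Lambda]\subset(0,\infty)$ for all $x\in\X$. For each $T\ge1$ there is a real kernel $K_j$, supported in $|\alpha|,|\alpha'|\le T$ and bounded by $CT^C$, such that for all $x\in\X$
\[
\iint\Big|\int K_j(\alpha,\alpha')\,p_x(\alpha,\beta)\,d\alpha-\bar x_j\,p_x(\alpha',\beta)\Big|\,d\alpha'\,d\beta\le Ce^{-cT^2}.
\]
The constants depend only on $k$, $\lambda$, $\Lambda$, $x_{\max}$ and the two maps in~\eqref{eq:local}. They do not depend on the dimension of $\beta$.
\end{lemma}

\begin{proof}
Let $\xi\in\R^k$ represent $\Xi_I$. The map $u\mapsto(\Sigma(u)\Xi)_{I_0}$ is a real matrix whose entries are linear in $\xi$. By~\eqref{eq:local}, appending the $j$th row of $G$ does not raise its generic rank. That row therefore lies in its row space over the field of rational functions of $\xi$. Clearing denominators gives a real polynomial $D\not\equiv0$ and a polynomial map $\eta:\R^k\to\R^k$ with
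\begin{equation}\label{eq:bezout}
D(\xi)\,(Gu)_j=\big\langle\eta(\xi),(\Sigma(u)\Xi)_I\big\rangle\qquad\text{for all }u,\ \Xi .
\end{equation}

Differentiate the identity $\E_{Z|x}e^{2i\langle\Xi,Z\rangle}=e^{-\langle\Xi,\Sigma(x)\Xi\rangle}$ in the direction $\eta(\xi)$, and use~\eqref{eq:bezout}. Then invert the Fourier transform in the coordinates outside $I$, on which $D$ and $\eta$ do not depend. With $\phi_x(\xi,\beta)=\int e^{2i\xi^\top\alpha}p_x(\alpha,\beta)\,d\alpha$, the result is
\begin{equation}\label{eq:stein}
D(\xi)\,\bar x_j\,\phi_x(\xi,\beta)=-i\int\eta(\xi)^\top\alpha\;e^{2i\xi^\top\alpha}\,p_x(\alpha,\beta)\,d\alpha .
\end{equation}
Both sides are entire in $\xi$, so the identity holds on $\C^k$.

We divide by $D$ with the circle average used in explicit proofs of the Malgrange--Ehrenpreis theorem~\cite{konig}. Let $\delta=\deg D$, and choose a real unit vector $v$ at which the top-degree part $D_\delta$ is nonzero. For real $\xi$ and $|\omega|=1$, put $\zeta=\xi+\omega v/T$. On this circle, $\omega^\delta\overline{D(\zeta)}$ coincides with a polynomial in $\omega$ whose constant term is $D_\delta(v)T^{-\delta}$. Let $\E_\omega$ denote the uniform average over the circle. The mean value property gives
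\[
D_\delta(v)T^{-\delta}\phi_x(\xi,\beta)=\E_\omega\big\{\omega^\delta\,\overline{D(\zeta)}\,\phi_x(\zeta,\beta)\big\}.
\]
Combining this with~\eqref{eq:stein} at $\zeta$ yields $\bar x_j\phi_x(\xi,\beta)=\int\chi(\xi,\alpha)p_x(\alpha,\beta)\,d\alpha$, where
\[
\chi(\xi,\alpha)=\frac{-iT^\delta}{D_\delta(v)}\,\E_\omega\Big\{\omega^\delta\,\frac{\overline{D(\zeta)}}{D(\zeta)}\;\eta(\zeta)^\top\alpha\;e^{2i\zeta^\top\alpha}\Big\}.
\]
The quotient is defined and has modulus one for all but finitely many $\omega$. Hence $|\chi(\xi,\alpha)|\le CT^C|\alpha|e^{2|\alpha|/T}$ for $|\xi|\le T$. Define
\begin{equation}\label{eq:kernel}
K_j(\alpha,\alpha')=\mathbf 1_{\{|\alpha|,|\alpha'|\le T\}}\;\pi^{-k}\re\int_{|\xi|\le T}e^{-2i\xi^\top\alpha'}\chi(\xi,\alpha)\,d\xi .
\end{equation}
This kernel has the stated support and bound.

By Fourier inversion, $p_x(\alpha',\beta)=\pi^{-k}\int e^{-2i\xi^\top\alpha'}\phi_x(\xi,\beta)\,d\xi$. The conditional covariance of $\alpha$ given $\beta$ has eigenvalues at least $\lambda/2$, so $\int|\phi_x(\xi,\beta)|\,d\beta\le e^{-\lambda|\xi|^2}$. The cutoffs in $\alpha'$, $\xi$ and $\alpha$, applied in that order, therefore cause a total error of at most
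\[
x_{\max}\,\mathbb P(|\alpha|>T)+CT^k\int_{|\xi|>T}e^{-\lambda|\xi|^2}d\xi+CT^C\,\E\big\{|\alpha|e^{2|\alpha|}\mathbf 1_{|\alpha|>T}\big\}.
\]
The vector $\alpha$ is a centred Gaussian in $\R^k$ whose covariance has eigenvalues at most $\Lambda/2$. Each term is thus at most $Ce^{-cT^2}$.
\end{proof}

When $\ell\ge\ls$, condition~\eqref{eq:local} holds with $I_0=I$ equal to the set of all rows, and compactness of $\X$ provides $\lambda$ and $\Lambda$. Take $T=C_0\sqrt{\log N}$ with $C_0$ large. For every $f\in\mathcal F$, Lemma~\ref{lem:kernel} gives
\[
\frac1n\big|\loss{WIN}(Z;f)\big|\le C(\log N)^C,
\qquad
\Big|\frac1n\E\,\loss{WIN}(Z;f)+\frac1n\E\|\bar x\|_2^2-\mathcal R_\pi(f)\Big|\le\frac CN .
\]
By Hoeffding's inequality and a union bound, the expected maximum over $\mathcal F$ of the deviation of the empirical mean of $\loss{WIN}/n$ is at most $C(\log N)^C\sqrt{\log(2|\mathcal F|)/N}$. Comparing $\hat f$ with the best element of $\mathcal F$ proves~\eqref{eq:oracle}. \qed

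\subsection*{Proof of Proposition 1}

Let $\Xi$ have rank $\ell\le m$. The space $\{H\Xi:H=H^*\}$ has real dimension $m^2-(m-\ell)^2=\ell(2m-\ell)$, and it is spanned by the matrices $aa^*\Xi$ with $a\in\C^m$. If $n\le\ell(2m-\ell)$, we can therefore choose the columns so that the matrices $a_ja_j^*\Xi$ are linearly independent over $\R$. This is the nonvanishing of a polynomial, so it holds for almost every $A$. The case $\ell=m$ shows that $\Sigma$ is injective, so $G$ is invertible. Conversely, if $\Sigma$ is injective and some $\Xi$ with $\ell\le m$ columns is separating, the same dimension count gives $n\le\ell(2m-\ell)$. \qed

\subsection*{Proof of Proposition 2}

The factor $\diag(h)$ does not change ranks. The matrix $(F_\Omega)_S$ has singular values at most one and entries of modulus $n^{-1/2}$. Hence
\[
\rank A_S\ge\|(F_\Omega)_S\|_F^2=|S|\,m/n .
\]
If $m>n/2$, this gives the condition in~\eqref{eq:laman}. Conversely, that condition for the set of all pixels is $n<2m$. \qed

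\subsection*{Proof of Proposition 3}

The factor $\diag(h)$ can be absorbed into $\Xi$, so we take $h=1$. By fine sampling, the matrices $\Sigma(u)$ are then exactly the Hermitian Toeplitz matrices $\mathsf T=(t_{a-b})_{a,b\in\Omega}$. They form a real space of dimension $|\Omega-\Omega|$.

\paragraph{Part (a).}
A separating vector $\xi$ embeds this space in $\{v\in\C^m:\xi^*v\in\R\}$, so $|\Omega-\Omega|\le2m-1$. By the equality case of the elementary sumset inequality $|B+B'|\ge|B|+|B'|-1$ in $\mathbb Z^d$, the set $\Omega$ is an arithmetic progression. Conversely, a Hermitian Toeplitz matrix on a progression is determined by its first column.

\paragraph{Part (b).}
We first find $2^d$ vectors that are not all annihilated by any nonzero complex Hankel matrix $(\lambda_{a+b})_{a,b\in\Omega}$. A tensor product of injective maps is injective, so it suffices to treat the factors of $\Omega$. For an interval, take the coordinate vectors of its endpoints.

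For a planar factor we need four vectors. We use the following form of Gluck's theorem~\cite{gluck}. If the vertices of a planar graph are placed at generic points $p_a\in\R^3$, and edge weights $\mu_{ab}=\mu_{ba}$ satisfy $\sum_{b\sim a}\mu_{ab}(p_b-p_a)=0$ at every vertex, then all weights are zero. Gross and Sullivant~\cite{gross} used this theorem in a similar way for planar graphical models.

Let $\psi(a)$ be a small generic perturbation of $|a|^2$ on $\Omega$. The lower convex hull of the points $(a,\psi(a))$ is the graph of a convex function $\hat\psi$, and it defines a triangulation with vertex set $\Omega$. The triangles contain no other lattice points, so they are unimodular. Hence, for $c\in\Omega+\Omega$, the point $c/2$ is a vertex or the midpoint of an edge. By convexity,
\[
\psi(a)+\psi(b)\ge2\hat\psi\big((a+b)/2\big),
\]
with equality exactly when $a=b$ or $ab$ is an edge.

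Consider the matrix with four columns whose rows are $\epsilon^{\psi(b)}(1,p_b)$. It is annihilated by the Hankel matrix when $\sum_b\lambda_{a+b}\epsilon^{\psi(b)}(1,p_b)=0$ for all $a$. Multiply the equation at $a$ by $\epsilon^{\psi(a)}$, and substitute $\mu_c=\epsilon^{2\hat\psi(c/2)}\lambda_c$. As $\epsilon\downarrow0$, the coefficients of this linear system converge to those of
\[
\mu_{2a}(1,p_a)+\sum_{b\sim a}\mu_{a+b}(1,p_b)=0,\qquad a\in\Omega .
\]
Eliminating $\mu_{2a}$ gives the equations in Gluck's theorem. So $\mu_{a+b}=0$ on all edges, and then $\mu_{2a}=0$ for all $a$. The limiting system is injective, and therefore so is the system for small $\epsilon$.

Now write $\Omega=c_0-\Omega$, and let $\mathsf J$ be the flip $(\mathsf Jv)_a=v_{c_0-a}$. A matrix $\mathsf T$ is Toeplitz exactly when $\mathsf T\mathsf J$ is Hankel. Hence there is a nonzero holomorphic polynomial in $2^d$ vectors, namely a maximal minor, whose nonvanishing ensures that no nonzero complex Toeplitz matrix annihilates them all. Let $\ell=2^{d-1}$, and evaluate this polynomial at
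\[
\xi_1,\ \mathsf J\bar\xi_1,\ \dots,\ \xi_\ell,\ \mathsf J\bar\xi_\ell .
\]
The result is a nonzero polynomial in the $\xi_k$ and their conjugates, so it is nonzero at some $\Xi$. A Hermitian Toeplitz matrix satisfies $\mathsf J\mathsf T\mathsf J=\overline{\mathsf T}$, so $\mathsf T\xi_k=0$ implies $\mathsf T\mathsf J\bar\xi_k=0$. Thus $\Xi$ is separating. For a planar aperture, part (a) excludes $\ls=1$.

\paragraph{Part (c).}
Counting dimensions gives $2\ls|\Omega|\ge|\Omega-\Omega|$. Fix $\epsilon\in(0,1)$. If $c$ is a lattice point of $(1-\epsilon)t(K-K)$, then $tK\cap(tK+c)$ contains a translate of $\epsilon tK$. For large $t$ every such translate contains a lattice point, so $c\in\Omega-\Omega$. Letting $\epsilon\to0$, we obtain
\[
\liminf_{t\to\infty}\ls\ge\frac{\vol(K-K)}{2\vol K}\ge2^{d-1}.
\]
The last step is the Brunn--Minkowski inequality, which is strict unless $K$ has a centre of symmetry. The claim follows because $\ls$ is an integer. \qed

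\subsection*{Proof of Theorem 4}

The main step is to show that a bounded window determines each pixel. If it did not, the number of undetermined pixels would grow exponentially with the distance, which is impossible in $\R^d$. We begin by differentiating a generic linear dependence, an idea that appears in the study of locally linearly dependent operators~\cite{bresar} and in~\cite{amoeba}. Below, $\Sigma(u)_I$ denotes the rows of $\Sigma(u)$ in $I$.

\begin{lemma}\label{lem:diff}
Let $\mathcal U\subset\R^n$ be a subspace, and put $\mathcal N(z)=\{u\in\mathcal U:\Sigma(u)_Iz=0\}$ for $z\in\C^m$. There is a set $S$ of pixels with the following properties for almost every $z$. Every element of $\mathcal N(z)$ is supported in $S$. Some $u\in\mathcal N(z)$ has support exactly $S$ and satisfies
\begin{equation}\label{eq:diff}
\range\Sigma(u)_I\subset\big\{\Sigma(u')_Iz:\ u'\in\mathcal U,\ \operatorname{supp}u'\subset S\big\}.
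\end{equation}
\end{lemma}

\begin{proof}
Outside a proper real algebraic set, $\dim\mathcal N(z)$ is constant, and the orthogonal projector $P(z)$ onto $\mathcal N(z)$ is a rational function of the real coordinates of $z$. Let $S$ index the rows of $P$ that are not identically zero. For almost every $z$ all these rows are nonzero, so a generic $u\in\mathcal N(z)$ has support $S$.

Given $z'$, the curve $u(t)=P(z+tz')u$ lies in $\mathcal U$, is supported in $S$, and satisfies $\Sigma(u(t))_I(z+tz')=0$ for small real $t$. Differentiating at $t=0$ gives $\Sigma(u)_Iz'=-\Sigma(\dot u(0))_Iz$.
\end{proof}

\paragraph{Part (a).}
Work in the unwrapped system. Fix a pixel $j$, let $B_t$ be the closed ball of radius $t$ around it, and let $I$ be the set of rows in $B_R$. We claim that, for large $R$ and almost every $\Xi$,
\begin{equation}\label{eq:claim}
(\Sigma(u)\Xi)_I=0\quad\Longrightarrow\quad u_j=0 .
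\end{equation}
Only the pixels in $B_{R+w}$ enter this statement, so we restrict $A$ to those columns.

Write $\Xi=[\Xi',z]$, and set $\mathcal U=\{u:\Sigma(u)_I\Xi'=0\}$. When $\ell=1$, this is the whole space. Take $S$, $z$ and $u$ from Lemma~\ref{lem:diff}, and put $\sigma(t)=|S\cap B_t|$. We will show that, for almost every $\Xi'$,
\begin{equation}\label{eq:growth}
\sigma(t+2w)\ge(1+c)\,\sigma(t)\qquad\text{for }0\le t\le R-w,
\end{equation}
where $c>0$ depends only on the system. If $j\in S$, then $\sigma(0)\ge1$, and for large $R$ inequality~\eqref{eq:growth} contradicts the bound $\sigma(t)\le C(1+t)^d$. Thus $j\notin S$, which proves~\eqref{eq:claim}.

Let $I_t\subset I$ be the set of rows in $B_{t+w}$. It contains every row that meets a pixel of $B_t$, and its rows meet only pixels of $B_{t+2w}$.

\emph{Case $\ell>\ls_\infty$.} Almost every $\Xi'$ is separating for the restricted operator. Suppose that $u'\in\mathcal U$ vanishes on $B_{t+2w}\setminus B_t$, and let $u''$ be its restriction to $B_t$. Then $\Sigma(u'')$ agrees with $\Sigma(u')$ on the rows $I_t$ and vanishes on all other rows. So $\Sigma(u'')\Xi'=0$, hence $\Sigma(u'')=0$, and therefore $\Sigma(u')_{I_t}=0$.

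It follows that, on $\mathcal U$, the vector $\Sigma(u')_{I_t}z$ depends only on the values of $u'$ on this shell. Restricting~\eqref{eq:diff} to the rows $I_t$ gives
\[
\rank\Sigma(u)_{I_t}\le\sigma(t+2w)-\sigma(t).
\]
By (A2), each pixel of $S\cap B_t$ lies within distance $w$ of a nonzero row of $\Sigma(u)_{I_t}$. Among these rows we can select at least $c\,\sigma(t)$ at mutual distances greater than $4w$. They have disjoint supports, so the rank is at least $c\,\sigma(t)$. This proves~\eqref{eq:growth}.

\emph{Case $\ell=1$ and $\kappa<2$.} By~\eqref{eq:laman}, we may take $z$ such that $u'\mapsto\Sigma(u')z$ is injective and $v=A^*z$ has no zero entry. Let $A_{I,S}$ be the submatrix with rows $I$ and columns $S$. We show that the real-linear map
\begin{equation}\label{eq:onto}
\R^S\to\range A_{I,S},\qquad u'\mapsto\Sigma(u')_Iz=A_{I,S}(u'\circ v_S),
\end{equation}
is onto. Let $\eta\in\range A_{I,S}$ be orthogonal to its image, and extend $\eta$ by zero outside $I$. Orthogonality means that $A^*\eta=i\,\theta\circ v$ on $S$, for a real vector $\theta$. By~\eqref{eq:diff}, $\eta$ is also orthogonal to $\range\Sigma(u)_I$. Since $\Sigma(u)$ is Hermitian,
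\[
0=\Sigma(u)\eta=A(u\circ A^*\eta)=i\,\Sigma(u\circ\theta)z .
\]
Injectivity gives $u\circ\theta=0$, so $\theta=0$ on $S$. Thus $A_{I,S}^*\eta=0$, and $\eta=0$.

Now restrict the surjection~\eqref{eq:onto} to the rows $I_t$. Only $\sigma(t+2w)$ real variables contribute, so
\[
\sigma(t+2w)\ge2\rank A_{I_t,S}\ge2\rank A_{S\cap B_t}\ge\frac2\kappa\,\sigma(t).
\]
This proves~\eqref{eq:growth} in the second case.

\emph{Conclusion.} The entry $(Gu)_j$ involves only pixels within distance $2w$ of $j$. Applying~\eqref{eq:claim} to each of them gives~\eqref{eq:local}, with the rows in $B_{R+2w}$ as the inner set and the rows in $B_{R+4w}$ as the window. By periodicity only finitely many such local problems occur, and wrapping does not change them when $M$ is large. Assumption (A1) and the finite range give values of $\lambda$, $\Lambda$ and $x_{\max}$ that do not depend on $M$. The constants of Lemma~\ref{lem:kernel} are therefore uniform in $j$ and $M$, and the last step of the proof of Theorem~\ref{thm:finite} gives the result.

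\paragraph{Part (b).}
If $\kappa>2$, some finite set $S$ violates the inequality in~\eqref{eq:laman}. By (A2), $\Sigma$ is injective on $\R^S$, so $\ls(A_S)>1$. It therefore suffices to treat $\ell<\ls_\infty$.

Fix a finite set $S$ with $\ell<\ls(A_S)$, and apply the construction of Theorem~\ref{thm:threshold}(c) to $A_S$ and $[x_-,x_+]^S$. It gives priors $\mu_\pm$ whose Laplace transforms agree at $q(\Xi)_S$ for every $\Xi$. By~\eqref{eq:witness}, it also gives a pixel $j\in S$ and a matrix $\Xi_0$, which we may take to be supported on the rows meeting $S$, such that
\[
\Delta=\int(G_{S,S}\,x_S)_j\;e^{x_S^\top q(\Xi_0)_S}\,d(\mu_+-\mu_-)(x_S)\ne0 .
\]

Place at least $cn$ integer translates of $S$ on the torus, at mutual distances greater than $2w$. Under $\pi_\pm$, let these patches be independent with law $\mu_\pm$, and set every other pixel to $x_-$. The Laplace transforms of $\pi_\pm$ factor over the patches, so they agree on $Y$. By Lemma~\ref{lem:intensity}, the two laws of $Z$ coincide.

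Fix one patch, and translate $j$ and $\Xi_0$ to it. Both $q(\Xi_0)$ and the $j$th row of $G$ vanish on all other patches. The background pixels add a constant to $\bar x_j$, whose contribution cancels between the two priors. They also multiply $e^{x^\top q(\Xi_0)}$ by a common factor that is at least one. With $f_\pm=\E_{\pi_\pm}\{\bar x\mid Z\}$, identity~\eqref{eq:q} therefore gives
\[
\Big|\E\big\{(f_+-f_-)_j\,e^{2\langle\Xi_0,Z\rangle}\big\}\Big|
=\Big|\int\bar x_j\,e^{x^\top q(\Xi_0)}\,d(\pi_+-\pi_-)(x)\Big|\ge|\Delta| .
\]
Moreover, $\E\,e^{4\langle\Xi_0,Z\rangle}\le e^{4x_+\|q(\Xi_0)\|_1}$. The Cauchy--Schwarz inequality yields
\[
\E(f_+-f_-)_j^2\ge\Delta^2\,e^{-4x_+\|q(\Xi_0)\|_1},
\]
and the right side does not depend on $M$. Summing over the patches and applying~\eqref{eq:twopoint} completes the proof. \qed

\end{document}
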